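# SIMULTANEOUS CYLINDERS AND EVIDENCE COMPLEXITY FROM INDEPENDENT MOMENT CORRECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One $r$-wise independent law can give probability of order $n^{-\lfloor r/2\rfloor}$ to a prescribed prefix of length $n$ at every dyadic scale. This is the central theorem of *Risk Identification and Evidence Complexity for Verifier-Guided Selection*. We give a short proof. Each scale receives its own independent moment corrector, and the correctors are added coordinate by coordinate. Their leading moments add exactly, so no error has to be summed or repaired. The only analytic input is hypercontractivity for fair bits. The argument covers arbitrary prefix patterns and bounded biases, with explicit constants at every order. At orders four and five, the required initial block length falls from $2^{192}$ to $4$. We also give shorter proofs of the sharp low-order constants and of the full acquisition theorem that rests on the construction.

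## 1 INTRODUCTION

Low-order moments leave room for rare events. If $n$ bits with bounded biases are $2d$-wise independent, a fixed pattern can have probability of order $n^{-d}$. Anonymous (2026), called the source below, shows that one law attains this order at all geometric scales together. That result drives its lower bound on the cost of auditing a selector.

The difficulty is uniformity in the number $L$ of scales. Mixing $L$ single-scale laws loses a factor $L$. Planting all the patterns and applying a Euclidean moment correction loses a factor $\sqrt L$. The source removes this loss by passing to group counts. It then uses Gaussian quadrature, a matrix square root, lattice rounding, a Hermite expansion of the rounding error, and a positive repair.

We replace these steps by one identity. Suppose independent random vectors have vanishing multilinear moments in degrees $1,\dots,2d-1$. Then the degree-$2d$ moments of their sum are the sums of their degree-$2d$ moments. Coordinatewise weights keep the sum inside the cube for every $L$. The resulting proof occupies Appendices A.1–A.3. The remaining appendices prove the sharp constants and the acquisition rates, so Theorems 1 and 2 of the source are both obtained in full. No result of the source is assumed.

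### 1.1 RELATED WORK

The largest probability of one pattern under limited independence is studied by Benjamini et al. (2012) and Peled et al. (2011). The latter determine its order for fixed bias and moment order. The simultaneous statement and the audit model are due to the source, whose proof is the only earlier one we know.

O'Donnell & Zhao (2018) combine duality with hypercontractivity to realize every moment vector of small Euclidean norm. Lemma 4 is their argument. Used once, it incurs the $\sqrt L$ loss noted in Appendix B of the source. We use it separately at each scale. Sums of independent vectors in the solid cube also appear in the fractional pseudorandom generators of Chattopadhyay et al. (2019).

On the statistical side, the source uses Tsallis regularization, Freedman's inequality and a separate evaluation stage. We use greedy sampling after a warm start. Greedy bandit rules are studied by Bayati et al. (2020). Our analysis borrows the treatment of deviations from Audibert & Bubeck (2009), and our counters resemble the tracking rule of Garivier & Kaufmann (2016). The lower bounds adapt the source's instances, with change of measure from Kaufmann et al. (2016) and the coin-by-coin decomposition of Lee & Valiant (2021).

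## 2 PROBLEM BACKGROUND: FROM MOMENTS TO AN AUDIT

Fix $r\ge2$, $d=\lfloor r/2\rfloor$ and $0<p_0\le1/2$, together with means $p_i\in[p_0,1-p_0]$. Write $y^S=\prod_{i\in S}y_i$. A law of $X\in\{0,1\}^K$ is *feasible* if
$$\mathbb E X^S=p^S\qquad(|S|\le r).$$
The *balanced* case has every $p_i=1/2$. A bit equal to one is *high*.

Each of $K$ families has a lower and an upper key, with ties resolved by a fixed priority. A choice of keys is a *geometry*. Family $i$ uses its upper key when $X_i=1$, and the selector retains the $b$ largest keys in use. The *record* $T(X)$ lists the retained families and their bits. Record $t$ has an unknown mean loss $\theta_t\in[0,1]$. Let $\mathcal Q$ be the set of distributions of $T(X)$ under feasible laws, and put
$$R_-=\min_{q\in\mathcal Q}q^\top\theta,\qquad R_+=\max_{q\in\mathcal Q}q^\top\theta .$$

The auditor knows the geometry and $p$. A query to record $t$ returns a value in $[0,1]$ whose mean, given the past, is $\theta_t$. A *scalar audit* estimates $R_+$ within $\epsilon$. An *interval audit* returns an interval containing $[R_-,R_+]$, with excess at most $\epsilon$ at each end. For every $\theta$, an audit must stop almost surely and succeed with probability at least $1-\delta$. The minimax expected query counts, in the worst geometry, are $N^{\rm sc}$ and $N^{\rm int}$.

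The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $b,r,p_0$.

## 3 RECORD COUNTS AND TAIL MASSES

We first recall the source's reduction to one geometry. Order the families by decreasing upper key. After $b$ highs have appeared, no later family can be retained. Hence every record is a function of the *canonical record*: the set of the first $b$ high positions, or of all high positions if there are fewer. An audit for canonical records therefore works in every geometry. Conversely, the two records determine each other when all upper keys exceed all lower keys. We use canonical records from now on.

The *depth* of $t$ is $\max t$ if $|t|=b$, and $K$ otherwise. For $h\ge0$, *shell* $h$ consists of the records with depth in $(2^{h-1},2^h]$.

**Proposition (shell bounds).** *There is an integer $C_0=C_0(b,r,p_0)$ such that shell $h$ has at most $M_h=C_02^{bh}$ records, and every $q\in\mathcal Q$ gives shells $h,h+1,\dots$ total mass at most $w_h=C_02^{-dh}$.*

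*Proof.* A record of depth at most $k$ is a subset of $[k]$ of size at most $b$. There are at most $(k+1)^b$ of these.

Depth greater than $k$ forces fewer than $b$ highs in $[k]$. In the expansion of $\mathbb E(\sum_{i\le k}(X_i-p_i))^{2d}$, only terms with at most $d$ distinct indices survive. This moment is therefore $\lesssim k^d$. For $k\ge2b/p_0$, having fewer than $b$ highs is a deviation of at least $p_0k/2$. Markov's inequality bounds its probability by $\lesssim k^{-d}$. Smaller $k$ are absorbed in $C_0$. □

## 4 MULTISCALE LAWS AND ACQUISITION RATES

Let $N_h=B2^h$ for $0\le h<L$, and let $K\ge B2^L$. The first $B$ positions form the *prelude*. Block $h$ consists of positions $N_h+1,\dots,2N_h$. Choose a set $A_h$ of $2d$ positions in block $h$. Let $E_h$ be the event that the highs among the first $2N_h$ bits are exactly $A_h$. Put
$$\kappa=\frac{1-p_0}{p_0},\qquad \gamma=\frac1{4\,(e\kappa)^{2d+1}\,150^{d}} .$$

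**Theorem 1 (Simultaneous cylinders).**

*(a) For all integers $B\ge2d$ and $L\ge1$, all means $p_i\in[p_0,1-p_0]$ and all sets $A_h$, some feasible law satisfies*
$$P(E_h)\ge\gamma N_h^{-d}\qquad(0\le h<L).$$

*(b) In the balanced case with $r=4,5$, the constant $2^{-24}$ is valid for every $B\ge4$.*

*(c) In the balanced case with $r=2,3$ and $B\ge4$ a power of two, let $\gamma^*_{r,L}$ be the maximum of $\min_{h<L}N_hP(E_h)$ over feasible laws. It is nonincreasing in $L$, and*
$$0\le\gamma^*_{r,L}-2^{-r}\le2^{-\lfloor L/2\rfloor}.$$
*An explicit infinite binary-linear law has $P(E_h)=2^{-r}/N_h$ for all $h$. Its first $B2^L$ bits are generated from $2^{r-1}B2^L$ equally likely seeds.*

Appending independent bits with the prescribed means affects neither feasibility nor the events $E_h$.

For the audit, set $u=\log(8/\delta)$, $k_\epsilon=\min\{K,\epsilon^{-1/d}\}$ and $\Lambda=1+\log k_\epsilon$.

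**Theorem 2 (Acquisition rates).** *Let $b\ge1$, $K\ge\max(b,r)$ and $0<\delta\le1/16$, and let $\epsilon>0$ be sufficiently small. For every $p\in[p_0,1-p_0]^K$, the following bounds hold.*

| | $N^{\rm sc}\gtrsim$ | $N^{\rm int}\lesssim$ |
|---|---|---|
| $b<2d$ | $\epsilon^{-2}u$ | $\epsilon^{-2}u$ |
| $b=2d$ | $\epsilon^{-2}\Lambda^2u$ | $\epsilon^{-2}(\Lambda^3+\Lambda^2u)$ |
| $b>2d$ | $\epsilon^{-2}k_\epsilon^{b-2d}u$ | $\epsilon^{-2}k_\epsilon^{b-2d}u$ |

*The upper bounds hold with deterministic budgets. The lower bounds hold for canonical records and Bernoulli responses. In the balanced case with $b=2$ and $r\in\{2,3\}$,*
$$N^{\rm sc}\gtrsim\epsilon^{-2}\Lambda^2u\,[1+\log_+(\Lambda/u)].\tag{1}$$

The shape of the events $E_h$ plays no role in Theorem 1(a). We prove the following more general statement.

**Proposition 3 (Arbitrary prefixes).** *Let $1\le n_0<\dots<n_{L-1}\le K$ be integers with $n_{h+1}\ge2n_h$, and let $z_h\in\{0,1\}^{n_h}$. Some feasible law satisfies*
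$$P\big((X_1,\dots,X_{n_h})=z_h\big)\ge\gamma\,(2/n_h)^{d}\qquad(0\le h<L).$$

The proof plants pattern $h$ with mass of order $n_h^{-d}$. In degree $k$, this creates a moment error of Euclidean norm $\lesssim n_h^{k/2-d}$. For $k<2d$ these norms are summable. For $k=2d+1$ a reflected point cancels the error.

Only degree $2d$ remains, where every scale contributes a constant. We give scale $h$ a share $\frac15(i/n_h)^{1/3}$ of coordinate $i\le n_h$. The shares of one coordinate sum to at most one. The inverse shares of one scale have bounded mean square. The first fact keeps the sum of the correctors in the cube, and the second lets each corrector cancel its own error.

## 5 CONCLUSION AND OUTLOOK

Different scales can share one probability law because they mostly use different coordinates. Adding independent correctors turns this observation into an exact moment identity. The correctors come from a separation argument, so an efficient sampler would need further work. The critical gap in Theorem 2 at fixed confidence remains open. We do not treat the source's structured-loss theorem or its finite-bit implementation.

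## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Risk identification and evidence complexity for verifier-guided selection. Under review at ICLR 2027, 2026.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

M. Bayati, N. Hamidi, R. Johari, and K. Khosravi. The unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. arXiv:2002.10121, 2020.

I. Benjamini, O. Gurel-Gurevich, and R. Peled. On K-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1):19–42, 1973.

E. Chattopadhyay, P. Hatami, K. Hosseini, and S. Lovett. Pseudorandom generators from polarizing random walks. *Theory of Computing*, 15(10):1–26, 2019.

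A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17(1):1–42, 2016.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

R. O'Donnell and Y. Zhao. On closeness to k-wise uniformity. *APPROX/RANDOM*, 2018. arXiv:1806.03569.

R. Peled, A. Yadin, and A. Yehudayoff. The maximal probability that k-wise independent bits are all 1. *Random Structures & Algorithms*, 38(4):502–525, 2011.

# APPENDIX

## CONTENTS AND PROVENANCE

The mark ★ indicates a new argument, and △ an argument taken or adapted from earlier work.

- △ A.1 A ball of attainable moments. This is due to O'Donnell & Zhao (2018).
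- ★ A.2 One corrector for all scales.
- △ A.3 Planting and rounding. The plan of cancelling degree $2d$, and the reflection in degree $2d+1$, come from the source.
- △ A.4 Sharp constants at orders two and three. This is the source's nested code with explicit labels and a shorter converse.
- ★ B.1 Greedy estimation. The allocation of accuracy among shells is the source's.
- △ B.2 The tabulated lower bounds. These follow the source's testing argument.
- △ B.3–B.4 The additional logarithm. The block-maximum instance and the use of many amplitudes are the source's ideas. We realize the instance by a Hadamard code and simplify the priors.

## A SIMULTANEOUS POSITIVE LAWS

A law feasible at order $2d+1$ is feasible at order $2d$. In A.1–A.3 we therefore take $r=2d+1$.

### A.1 A ball of attainable moments

We use a standard consequence of hypercontractivity (O'Donnell, 2014, Theorem 9.22). Under the uniform measure on $\{-1,1\}^K$, every polynomial $f$ of degree at most $r$ satisfies $\|f\|_2\le e^r\|f\|_1$.

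**Lemma 4.** *If $(c_S)_{1\le|S|\le r}$ has Euclidean norm at most $e^{-r}$, then some random $Y\in\{-1,1\}^K$ has $\mathbb EY^S=c_S$ for all $1\le|S|\le r$.*

*Proof.* Otherwise $c$ lies outside the convex hull of the vectors $(y^S)_S$, $y\in\{-1,1\}^K$. Separation gives a polynomial $f(y)=f_\varnothing+\sum_{1\le|S|\le r}f_Sy^S$ that is nonnegative on the cube and has $f_\varnothing+\sum f_Sc_S<0$. But Parseval and Cauchy–Schwarz give
$$f_\varnothing=\|f\|_1\ge e^{-r}\|f\|_2\ge\Big|\sum f_Sc_S\Big|,$$
a contradiction. □

### A.2 One corrector for all scales

Let the $n_h$ be as in Proposition 3, and put $\omega=e^{-r}75^{-d}$.

**Lemma 5.** *Let $a_h\in[-1,1]^K$ vanish outside $[n_h]$. There is a random $W\in[-1,1]^K$ such that, for $1\le|S|\le r$,*
$$\mathbb EW^S=\begin{cases}-\omega\sum_hn_h^{-d}a_h^S,&|S|=2d,\\0,&\text{otherwise.}\end{cases}$$

*Proof.* For $i\le n_h$ define
$$\lambda_{h,i}=\frac15\Big(\frac i{n_h}\Big)^{1/3},\qquad v_{h,i}=\frac{a_{h,i}}{\lambda_{h,i}\sqrt{n_h}},$$
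and set both to zero for $i>n_h$. Since $n_{h+1}\ge2n_h$ and $2^{-1/3}<4/5$,
$$\sum_h\lambda_{h,i}\le\frac15\sum_{k\ge0}2^{-k/3}\le1,\qquad
\|v_h\|_2^2\le25\,n_h^{-1/3}\sum_{i\le n_h}i^{-2/3}\le75.\tag{2}$$

The second bound gives $\sum_{|S|=2d}(v_h^S)^2\le\|v_h\|_2^{4d}\le75^{2d}$. By Lemma 4, there are independent $Y_h\in\{-1,1\}^K$ with $\mathbb EY_h^S=-\omega v_h^S$ for $|S|=2d$, and $\mathbb EY_h^S=0$ for all other $1\le|S|\le r$. Set
$$W_i=\sum_h\lambda_{h,i}Y_{h,i}.$$
The first bound in (2) gives $|W_i|\le1$.

Expand $W^S$ over the ways to split $S$ into disjoint, possibly empty, parts $(S_h)_h$. Independence gives
$$\mathbb EW^S=\sum_{(S_h)}\ \prod_h\lambda_h^{S_h}\,\mathbb EY_h^{S_h}.$$
A term vanishes unless each nonempty part has size $2d$. Since $|S|\le2d+1<4d$, there is room for only one such part. Thus $\mathbb EW^S=0$ unless $|S|=2d$. In that case
$$\mathbb EW^S=-\omega\sum_h\lambda_h^Sv_h^S=-\omega\sum_hn_h^{-d}a_h^S.\qquad\square$$

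### A.3 Planting and rounding

*Proof of Proposition 3.* Put $a_{h,i}=(z_{h,i}-p_i)/(1-p_0)$ for $i\le n_h$, and $a_{h,i}=0$ otherwise. Then $a_h\in[-1,1]^K$. With $c=\omega/(4\kappa^r)=2^d\gamma$, define a positive measure on $\mathbb R^K$ by
$$\mu=c\sum_hn_h^{-d}\big(\delta_{\kappa a_h}+\kappa^r\delta_{-a_h}\big).$$
Its moments are
$$\mu_S:=\int y^S\,d\mu=c\big(\kappa^{|S|}+(-1)^{|S|}\kappa^r\big)\sum_hn_h^{-d}a_h^S .$$
Since $\kappa\ge1$, the factor before the sum has absolute value at most $\omega/2$ for $|S|\le r$. In particular, $\mu$ has mass at most $\omega$. We treat three ranges of degrees.

- If $|S|=2d+1$, then $\mu_S=0$.
- If $|S|=2d$, then $\mu_S=-\alpha\,\mathbb EW^S$, where $W$ comes from Lemma 5 and $\alpha=c(\kappa^{2d}+\kappa^r)/\omega\le1/2$.
- At most $n_h^{2d-1}$ nonempty subsets of $[n_h]$ have size below $2d$. Hence $(\mu_S)_{1\le|S|<2d}$ has norm at most $(\omega/2)\sum_hn_h^{-1/2}\le2\omega\le e^{-r}/4$. Lemma 4 gives $V\in\{-1,1\}^K$ with moments $-4\mu_S$ in these degrees, and zero moments in degrees $2d$ and $2d+1$.

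The measure
$$\mu+\alpha\,\mathrm{Law}(W)+\tfrac14\,\mathrm{Law}(V)$$
has mass at most $\omega+3/4<1$. Place the missing mass at the origin. The result is the law of a vector $Y$ with $\mathbb EY^S=0$ for all $1\le|S|\le r$.

Given $Y$, draw independent bits $X_i$ with means $p_i+p_0Y_i$. These means lie in $[0,1]$ when $Y\in[-1,1]^K$. The only other possible values of $Y$ are the points $\kappa a_h$. There the mean is $z_{h,i}$ for $i\le n_h$, and $p_i$ for $i>n_h$. For $|S|\le r$,
$$\mathbb EX^S=\mathbb E\prod_{i\in S}(p_i+p_0Y_i)=p^S .$$
Finally, $Y=\kappa a_h$ has probability at least $cn_h^{-d}$ and forces the prefix $z_h$. □

*Proof of Theorem 1(a,b).* Take $n_h=2N_h$ and let $z_h$ be the indicator of $A_h$. For (b), we have $d=2$ and $\kappa=1$, so $1/\gamma=90000\,e^5<13{,}410{,}000<2^{24}$. □

### A.4 Sharp constants at orders two and three

Let $U_0,U_1,\dots$ be independent fair bits. For a positive integer $v=\sum_kv_k2^k$ in binary, put $\langle v,U\rangle=\sum_kv_kU_k\bmod2$. Distinct labels $v$ give pairwise independent fair bits.

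*Proof of Theorem 1(c).* Label the prelude by $1,\dots,B$. Label block $h$ by $N_h+2,\dots,2N_h+1$, giving the two largest labels to $A_h$.

For $r=2$, the position labelled $v$ receives the bit $\langle v,U\rangle$. Write $2N_h=2^k$. The labels on which $E_h$ requires zeros are below $2^k$ and include every power of two below $2^k$. The labels of $A_h$ are $2^k$ and $2^k+1$. Therefore
$$E_h=\{U_0=\dots=U_{k-1}=0,\ U_k=1\},\qquad P(E_h)=1/(4N_h).$$

For $r=3$, add one further fair bit $G$ to every position, modulo two. Parities of one or three positions contain $G$, and parities of two are unchanged, so the law is three-wise independent. The bits labelled $1,2,3$ sum to $G$. Thus $E_h$ also forces $G=0$, and its probability halves. The first $B2^L$ labels are below $2B2^L$, which gives both seed counts.

Permuting within blocks shows that $\gamma^*_{r,L}$ does not depend on the sets $A_h$. Restricting a law shows that it is nonincreasing in $L$.

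For the upper bound, take an optimal law and $h=\lfloor L/2\rfloor$. Let $Y=\sum(-1)^{X_i}$, summed over the $m=2N_h-2$ positions of $[2N_h]\setminus A_h$. The variable $Y^2(m+Y)^{r-2}$ is nonnegative and has mean $m^{r-1}$. Hence $P(Y=m)\le2^{2-r}/m$. The events $E_h,\dots,E_{L-1}$ are disjoint, and each forces $Y=m$. Consequently
$$\frac{2\gamma^*_{r,L}(1-2^{h-L})}{N_h}\le\frac{2^{1-r}}{N_h-1}.$$
So $\gamma^*_{r,L}\le2^{-r}/D$ with $D=(1-1/N_h)(1-2^{h-L})$. Here $D\ge3/8$ and $1-D\le\frac542^{-h}$. It follows that $\gamma^*_{r,L}-2^{-r}\le\frac14\cdot\frac83\cdot\frac54\,2^{-h}<2^{-h}$. □

This completes the proof of Theorem 1.

## B PROOF OF THE ACQUISITION RATES

### B.1 Greedy estimation

Let $H\ge1$ be least such that $2^{H-1}\ge K$ or $w_H\le\epsilon/4$. Then $2^H\lesssim k_\epsilon$. Throughout this subsection, sums over records run over the shells $h<H$. The value $V=\max_{q\in\mathcal Q}\sum_tq_t\theta_t$ is within $\epsilon/4$ of $R_+$.

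It suffices to estimate $V$ within $\epsilon/4$, with failure probability at most $\delta/2$. Complementing the responses handles $R_-$ in the same way. Padding both estimates by $\epsilon/2$ then gives an interval audit.

Replace each response $Z$ by a fresh Bernoulli$(Z)$ bit. Given the past, a query to $t$ now returns a Bernoulli$(\theta_t)$ bit. We may therefore assume that the records have independent i.i.d. response sequences.

**The algorithm.** Choose accuracies $s_h>0$, specified below. Put $m_h=\lceil w_h^2/s_h^2\rceil$ and $R=\max_{h<H}M_hm_h$. Each record $t$ in shell $h$ has a real counter $c_t$, initially $m_h$. In each round $n=1,\dots,R$:

1. Query each $t$ until it has $\lfloor c_t\rfloor$ responses in total. Let $\widehat\theta_t$ be their mean.
2. Choose $q^n\in\mathcal Q$ maximizing $\sum_tq_t\widehat\theta_t$, and store the maximum.
3. For $t$ in shell $h$, add $M_hm_h\pi_{n,t}$ to $c_t$, where $\pi_{n,t}=q_t^n/(Rw_h)$.

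Output the average $\widehat V$ of the stored maxima.

Within one shell, the $\pi_{n,t}$ sum to at most one over all rounds and records. So the algorithm makes at most $2\sum_hM_hm_h$ queries. Each increment in step 3 is at most one.

**The error in one shell.** Let $D_{t,j}$ be the supremum, over $i\ge j$, of the absolute error of the mean of the first $i$ responses at $t$. Let $j(n,t)$ be the sample size in round $n$, and let $q^*$ attain $V$. Define
$$e_h=\frac1R\sum_n\sum_{t\in\text{shell }h}q^n_tD_{t,j(n,t)},\qquad e_h^*=\sum_{t\in\text{shell }h}q_t^*D_{t,m_h}.$$
Evaluating each round at $q^n$ and at $q^*$ gives $-\sum_he_h^*\le\widehat V-V\le\sum_he_h$.

Let $S_i$ be the centered sum of $i$ responses at $t$. By Hoeffding's lemma, $\exp(\pm4yS_i-2y^2i)$ are supermartingales. The maximal inequality gives $P(D_{t,j}>y)\le2e^{-2jy^2}$, and hence $\mathbb E\exp(jD_{t,j}^2)\le3$.

Put $\psi(x)=e^x-1-x$. For $x\ge0$ and $0\le\rho\le1$, we have $e^x\le2+2\psi(x)$ and $\psi(\rho x)\le\rho^2\psi(x)$. The latter gives
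$$\sum_{j\ge m}\mathbb E\psi(mD_{t,j}^2)\le2\sum_{j\ge m}(m/j)^2\le4m.$$
The increments of $c_t$ in rounds with $j(n,t)=j$ total at most two. Apply Jensen's inequality with weights $\pi_{n,t}$, placing any unused weight at zero. This yields
$$\exp(e_h^2/s_h^2)\le2+2\sum_{n,t}\pi_{n,t}\,\psi(m_hD_{t,j(n,t)}^2)
\le F_h:=2+\frac4{M_hm_h}\sum_{t\in\text{shell }h}\ \sum_{j\ge m_h}\psi(m_hD_{t,j}^2).$$
The $F_h$ are independent, and $\mathbb EF_h\le18<e^3$. The same statements hold for $e_h^*$, with $F_h$ replaced by $1+\sum_{t\in\text{shell }h}(q^*_t/w_h)\exp(m_hD_{t,m_h}^2)$.

**Summing the shells.** Let $\zeta_h=2^{(b-2d)h/3}$, $Z=\sum_{h<H}\zeta_h$ and $s_h=s\zeta_h/Z$. The query count is $\lesssim2^{bH}+Z^3/s^2$. Its first term is $\lesssim k_\epsilon^b\le\epsilon^{-2}k_\epsilon^{b-2d}$, which is within every claimed budget. Let $\mathcal E$ be either $\sum_he_h$ or $\sum_he_h^*$.

If $b\ne2d$, Jensen's inequality with weights $s_h/s$ gives $\mathbb E\exp(\mathcal E^2/s^2)\le e^3$. Take $s=\epsilon/(4\sqrt{3+u})$. We have $Z^3\lesssim1$ for $b<2d$, and $Z^3\lesssim k_\epsilon^{b-2d}$ for $b>2d$.

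If $b=2d$, then $Z=H$ and $s_h=s/H$. Cauchy–Schwarz and independence give $\mathbb E\exp(H\mathcal E^2/s^2)\le\prod_h\mathbb EF_h\le e^{3H}$. Take $s=\epsilon/(4\sqrt{3+u/H})$. Then $Z^3/s^2\lesssim\epsilon^{-2}(\Lambda^3+\Lambda^2u)$.

In both cases, Markov's inequality gives $P(\mathcal E>\epsilon/4)\le e^{-u}=\delta/8$. This proves the upper bounds. □

### B.2 The tabulated lower bounds

Let $\tau_t$ count the queries to $t$, and put $N=\sum_t\tau_t$. Write $\mathrm{kl}$ for binary relative entropy. We use Lemma 1 of Kaufmann et al. (2016). For Bernoulli instances $\theta,\theta'$ with means in $(0,1)$, an almost surely stopping rule, and an event $E$ determined at stopping, it states
$$\sum_t\mathbb E_\theta\tau_t\ \mathrm{kl}(\theta_t,\theta'_t)\ge\mathrm{kl}(P_\theta E,P_{\theta'}E).$$
Take $\theta\equiv1/2$, with expectation $\mathbb E_0$. Suppose $\theta'=\theta+a$ has $0\le a_t\le1/4$ and raises $R_+$ by at least $3\epsilon$. A scalar audit distinguishes the two instances with errors at most $\delta$. Since $\mathrm{kl}(1/2,1/2+a_t)\le3a_t^2$ and $\mathrm{kl}(1-\delta,\delta)\gtrsim u$,
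$$\sum_ta_t^2\,\mathbb E_0\tau_t\gtrsim u.\tag{3}$$
The choice $a\equiv3\epsilon$ gives $\mathbb E_0N\gtrsim\epsilon^{-2}u$. This settles $b<2d$, and also every case in which $k_\epsilon$ is below a fixed constant.

Otherwise take $B=2b$ and the largest $L$ with $B2^L\le\min\{K,(\gamma/(12\epsilon))^{1/d}\}$. Then $2^L\asymp k_\epsilon$ and $L\asymp\Lambda$. Fix a nonempty set $I$ of blocks. For each $h\in I$, choose a $b$-subset $t_h$ of block $h$, and raise its mean by $3\epsilon N_h^d/(\gamma|I|)\le1/4$.

Proposition 3 gives one $q\in\mathcal Q$ with $q_{t_h}\ge\gamma N_h^{-d}$ for all $h\in I$. So $R_+$ rises by at least $3\epsilon$. Average (3) over uniform choices of the $t_h$. Block $h$ offers $\gtrsim N_h^b$ choices, and therefore
$$u\lesssim\frac{\epsilon^2}{|I|^2}\,\max_{h\in I}N_h^{2d-b}\ \mathbb E_0N.$$
Use all blocks when $b=2d$, and only the last block when $b>2d$. □

### B.3 Information in a coin of unknown sign

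**Lemma 6.** *Let $\xi_1,\xi_2,\dots$ be independent fair signs. Let $\tau$ be an almost surely finite stopping time, which may use independent randomness. For $0<x\le1/2$, put*
$$\ell_n=\tfrac12\prod_{i\le n}(1+x\xi_i)+\tfrac12\prod_{i\le n}(1-x\xi_i),\qquad g(y)=\frac{(y-1)^2}{y+1}.$$
*Then $\mathbb Eg(\ell_\tau)\le C\,\mathbb E\min\{1,x^4\tau^2\}$ for an absolute constant $C$.*

*Proof.* Let $\nu=\min\{\tau,\lfloor x^{-2}\rfloor\}$. The positive martingale $\ell$ satisfies $\mathbb E\ell_\tau\le1=\mathbb E\ell_\nu$. We have $g(y)=y-3+4/(y+1)$ and $g(y)\le2(\sqrt y-1)^2\le2(y-1-\log y)$. These give, in turn,
$$\mathbb Eg(\ell_\tau)\le\mathbb Eg(\ell_\nu)+4P(\tau>\nu)\le-2\,\mathbb E\log\ell_\nu+4P(x^2\tau>1).$$
With $S_n=\sum_{i\le n}\xi_i$, we have $\ell_n=(1-x^2)^{n/2}\cosh(S_n\operatorname{artanh}x)$. Since $\operatorname{artanh}x\ge x$ and $\log\cosh y\ge y^2/2-y^4/12$,
$$-\log\ell_n\le\tfrac12x^2(n-S_n^2)+x^4(n+S_n^4).$$
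Optional stopping gives $\mathbb ES_\nu^2=\mathbb E\nu$. Burkholder's inequality (Burkholder, 1973) gives $\mathbb ES_\nu^4\le C'\mathbb E\nu^2$. Finally, $x^4\nu\le x^4\nu^2\le\min\{1,x^4\tau^2\}$. □

### B.4 The additional logarithm

We prove (1). Here $b=2$ and the moments are balanced.

**Reduction to $r=2$.** At order three, give mean $1/2$ to every record containing family 1. Put an order-two instance, with upper endpoint $R_+'$, on the other families. Given $X_1=0$, their bits are pairwise independent and fair. Every such law $Y$ arises in this way, from $X=(G,Y_1\oplus G,Y_2\oplus G,\dots)$ with $G$ an independent fair bit. Thus $R_+=1/4+R_+'/2$. The order-two bound at $(K-1,2\epsilon)$ therefore implies the order-three bound.

Now let $r=2$, and let $L$ be the largest integer with $64^{L+1}\le k_\epsilon$. If $L<2^{32}u$, then $\Lambda\lesssim u$ and B.2 already gives (1). Otherwise $L\asymp\Lambda$. Set
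$$J=\lfloor\tfrac14\log_2(L/u)\rfloor,\quad A=\frac{128\,\epsilon\,2^J}L,\quad m_h=4^h,\quad a_h=4m_hA,\quad\beta=\frac1{8L}.$$
Then $J\gtrsim1+\log_+(\Lambda/u)$ and $A\sqrt{Lu}\le\epsilon/2$. Also $a_Lm_L\le\beta$, because $32L\,16^L\le64^{L+1}\le1/\epsilon$.

**An instance whose value is a sum of maxima.** Let $Z_h$ be the event that $X_i=0$ for all $i<m_h$. It is determined by the record. For $1\le h\le L$, let $\mathcal C_h$ be the set of pairs of positions strictly between $m_h$ and $2m_h$. Consider the means
$$\theta_t=\frac12+\beta\sum_{h=1}^{L+1}\mathbf 1_{Z_h}(t)+\sum_{h=1}^La_h\sigma_t\mathbf 1\{t\in\mathcal C_h\},\qquad|\sigma_t|\le\tfrac12.$$
One reserved record in each $\mathcal C_h$ has $\sigma_t=0$, so $W_h=\max_{t\in\mathcal C_h}\sigma_t$ lies in $[0,1/2]$. We claim that
$$R_+=\frac12+\beta\sum_{h=1}^{L+1}\frac1{m_h}+A\sum_{h=1}^LW_h.\tag{4}$$

Fix a feasible law. Put $\Delta_h=1/m_h-P(Z_h)$, $Y=1+\sum_{i<m_h}(-1)^{X_i}$ and $\chi=(-1)^{X_{m_h}}$. We have $\mathbb EY^2=m_h$, $\mathbb EY\chi=0$, and $Y=m_h$ on $Z_h$. Since $Y$ is an integer,
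$$m_h\,\mathbb E[\chi;Z_h]=-\mathbb E[Y\chi;Z_h^c]\le\mathbb E[Y^2;Z_h^c]=m_h^2\Delta_h .$$
The last equality also shows $\Delta_h\ge0$. A record in $\mathcal C_h$ requires $Z_h$ and $X_{m_h}=0$, and it excludes $Z_{h+1}$. Therefore
$$q(\mathcal C_h)\le\tfrac12\big(P(Z_h)+\mathbb E[\chi;Z_h]\big)-P(Z_{h+1})\le\frac1{4m_h}+\frac{m_h\Delta_h}2+\Delta_{h+1}.\tag{5}$$
Substitute (5) into $q^\top\theta\le\frac12+\beta\sum_hP(Z_h)+\sum_ha_hW_hq(\mathcal C_h)$. Each $\Delta_h$ has coefficient at most $a_Lm_L-\beta\le0$. This proves the upper bound in (4).

For equality, use the bits $\langle v,U\rangle$ of A.4, starting with label $i$ at position $i$. For each $h$, swap the labels of a maximizing pair $t_h\in\mathcal C_h$ with $2m_h$ and $2m_h+1$. Every $\Delta_h$ is zero. The event $U_0=\dots=U_{2h}=0$, $U_{2h+1}=1$ has probability $1/(4m_h)$ and produces the record $t_h$. By (5), no other record of $\mathcal C_h$ has positive mass. This proves (4).

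**Two priors.** Let $\rho_h=1/(2(|\mathcal C_h|-1))\asymp m_h^{-2}$ and $\eta_j=2^{j-J-1}$. Treat the unreserved records of each $\mathcal C_h$ independently. A record receives each *class* $j\in\{1,\dots,J\}$ with probability $\rho_h/J$, and class $0$ otherwise. A record of class $j\ge1$ is *active* with probability $1/2$ under $P_-$, and $(1+\eta_j)/2$ under $P_+$. An active record has $\sigma_t=\pm2^{-j}$ with a fair sign. All other records have $\sigma_t=0$.

Couple the priors so that classes and signs agree, and every record active under $P_-$ is active under $P_+$. Then $W_h$ cannot decrease. With probability at least $1/(4J)$, one record of $\mathcal C_h$ has class $j$ and no other has a nonzero class. With conditional probability $\eta_j/4$, it is positive and active only under $P_+$. Hence
$$\mathbb E_+W_h-\mathbb E_-W_h\ge\sum_{j=1}^J\frac{2^{-j}\eta_j}{16J}=\frac{2^{-J}}{32}.$$

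By (4), the prior means of $R_+$ differ by at least $4\epsilon$. By Hoeffding's inequality, $R_+$ is within $A\sqrt{Lu}\le\epsilon/2$ of its prior mean, except with probability $2e^{-8u}\le\delta$. A scalar audit thus distinguishes the priors with errors at most $2\delta$. Letting $P_\pm$ also denote the joint laws of the classes and the transcript, we obtain
$$\mathrm{KL}(P_-\|P_+)\ge\mathrm{kl}(1-2\delta,2\delta)\gtrsim u.\tag{6}$$

**Information per query.** For $t\in\mathcal C_h$, write $\theta_t=\theta^0_t+a_h\sigma_t$, where $\theta_t^0\in[1/2,3/4]$ is known. We may let each query to $t$ return a sign $\xi$ of mean $4a_h\sigma_t$. The auditor can then simulate its Bernoulli response: it uses $(1+\xi)/2$ with probability $1/2$, and a Bernoulli$(2\theta_t^0-1/2)$ bit otherwise. So (6) holds for this experiment too.

Given the classes, the likelihood of a transcript factors over records. Thus $dP_+/dP_-=\prod_tQ_t$. Here $Q_t=1$ unless $t$ has a class $j\ge1$, in which case
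$$Q_t=\frac{(1-\eta_j)+(1+\eta_j)\ell}{1+\ell}=1+\eta_j\frac{\ell-1}{\ell+1}\ge\frac12 .$$
The quantity $\ell$ is $\ell_{\tau_t}$ from Lemma 6, computed from the signs of $t$ with $x=x_j=4a_h2^{-j}\le1/2$.

The factor $Q_t$ is the likelihood ratio for changing only the prior of $t$, so $\mathbb E_-Q_t=1$. Since $-\log y\le(1-y)+(1-y)^2$ for $y\ge1/2$,
$$\mathrm{KL}(P_-\|P_+)\le\sum_t\mathbb E_-(Q_t-1)^2.$$

Let $\mathbb E^t$ be expectation under $P_-$ given that $t$ has class $0$. Under this law the signs of $t$ are fair. The count $\tau_t$ is a stopping time for them, with everything else acting as independent randomness. Giving $t$ class $j$ instead multiplies the density of the transcript by $(1+\ell)/2$. Lemma 6 and the identity $\eta_jx_j=2a_h2^{-J}$ give
$$\mathbb E_-(Q_t-1)^2=\frac{\rho_h}{2J}\sum_j\eta_j^2\,\mathbb E^tg(\ell)
\lesssim\frac{\rho_ha_h^24^{-J}}J\ \mathbb E^t\sum_j\min\{x_j^{-2},\,x_j^2\tau_t^2\}.$$

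Split the last sum according to whether $x_j^2\tau_t\le1$. Each part is a geometric series of ratio $1/4$ with terms at most $\tau_t$, so the sum is at most $8\tau_t/3$. Class $0$ has probability at least $1/2$, so $\mathbb E^t\tau_t\le2\mathbb E_-\tau_t$. Also $\rho_ha_h^2\lesssim A^2$. Summing over $t$ and using (6),
$$u\lesssim\frac{A^24^{-J}}J\,\mathbb E_-N\lesssim\frac{\epsilon^2}{L^2J}\,\mathbb E_-N .$$
Some instance in the support of $P_-$ therefore has expected cost $\gtrsim\epsilon^{-2}L^2Ju$. This proves (1) and completes the proof of Theorem 2. □
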